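\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\var}{\mathbf{V}\mathrm{ar}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\LL}{\mathbf{L}}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\refname}{Bibliography}

\title{A short proof of convergence for Sliced Inverse Regression\\
with optimal quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
We study a regression model in which a real response $Y$ depends on a
$d$-dimensional covariate $X$ through an index $\beta'X$. Aza\"{\i}s,
G\'egout-Petit and Saracco approximate $\beta$ by applying sliced inverse
regression (SIR) to an $\LL^p$-optimal quantization of $X$ with $N$ points. They
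then forecast $Y$ from $m$-point quantizations of the index and of the response.
Their main theorem states that the forecast error is
$\mathcal{O}(N^{-1/d}+m^{-1})$. We give a short, self-contained proof of this
theorem and of the convergence of the direction, for every $p\geq1$. The central
step is that the SIR direction spans a line of best fit, which must fit at least
as well as the true direction.

\section{Introduction}

A regression on many covariates remains tractable when they act on the response
through a single linear combination. This is expressed by the single index model
\begin{equation}\label{model}
Y=f(\beta'X,\epsilon),
\end{equation}
in which $Y$ is real, $X$ takes its values in $\R^d$, and the noise $\epsilon$ is
independent of $X$. Neither the measurable function $f$ nor the vector $\beta$ is
known.

Sliced inverse regression (SIR), due to Li (1991) and Duan and Li (1991), finds
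the direction of $\beta$ without estimating $f$. One cuts the real line into
finitely many slices and records the slice $\hat Y$ containing $Y$. Put
$\Sigma=\var(X)$ and $\hat\Gamma=\var(\esp[X|\hat Y])$. If $X$ is elliptically
symmetric and $\hat\Gamma\neq0$, then $\beta$ is a principal eigenvector of
$\Sigma^{-1}\hat\Gamma$, that is, an eigenvector for the largest eigenvalue.

Aza\"{\i}s, G\'egout-Petit and Saracco (2011), hereafter AGS, substitute for $X$
an optimal quantization $\hat X^N$ and take a principal eigenvector $\beta_N$ of
$\Sigma^{-1}\hat\Gamma_N$, where $\hat\Gamma_N=\var(\esp[\hat X^N|\hat Y])$. They
forecast $Y$ by quantizing $\beta_N'X$ and $Y$. Their main result
(Theorem~\ref{th-forecast} below) bounds the error of the whole procedure, and it
rests on a bound for $\beta_N-\beta$ (Theorem~\ref{th-beta}). Their proof is the
only earlier one we know. It estimates $\hat\Gamma_N-\hat\Gamma$ entry by entry,
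deduces that the eigenvalues converge, and then decomposes and rescales the
eigenvector. For the forecast, it introduces and quantizes an auxiliary response
$f(\beta_N'X,\epsilon)$, and splits the error into six terms.

\smallskip

In this paper we dispense with all these steps. After centering and
multiplication by $\Sigma^{-1}$, the slice means of $X$ lie on the line
$\R\beta$. Suppose that quantization moves them by $\eta$ in quadratic mean. The
moved points are within $\eta$ of $\R\beta$, hence within $\eta$ of their own
line of best fit, which is the line computed by SIR. So the original points are
within $2\eta$ of that line, and this is the required bound on the direction. For
the forecast, we regard the quantization of $\beta_N'X$ directly as an
approximation of $\beta'X$, so that no second model is needed.

The tools are classical. The best fit property of principal eigenvectors goes
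back to Pearson (1901), and Cook and Ni (2005) treat SIR as a least squares
method. Comparing a best fit with the true subspace is a familiar device in low
rank approximation; it gives here a rank one bound of the kind found in Wedin
(1972). Our bound on conditional expectations is the computation of Pag\`es
(2007, Section~4.3) and of Theorem~2 of AGS, with a more general conditioning
variable. Our contribution is the reduction of the results of AGS to these
elementary comparisons.

Section~2 contains the two facts about quantization that we use. Section~3 deals
with the direction of $\beta$, and Section~4 with the forecast. Section~5 comments
on the assumptions. The Appendix proves every theorem, including the classical
rate of quantization. Theorems and assumptions carry the numbers of their
counterparts in the arXiv version of AGS.

\section{About optimal quantization}

Throughout, $p\in[1,\infty)$ is fixed, $|\cdot|$ is the Euclidean norm and
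$\|Z\|_p=\esp[|Z|^p]^{1/p}$.

\subsection{Quantization error for a random vector}

Let $Z\in\LL^p$ take its values in $\R^k$. An $N$-grid is a set of at most $N$
points of $\R^k$. It is optimal if it minimizes the $\LL^p$-norm of the distance
from $Z$ to the grid; such grids exist, see Graf and Luschgy (2000). We write
$\hat Z^N$ for the image of $Z$ under a Borel nearest point projection on an
optimal $N$-grid.

The first statement is a form of the lemma of Pierce (1970).

\begin{theorem}\label{th-pierce}
The error $\|Z-\hat Z^N\|_p$ tends to $0$ as $N\to\infty$. If
$Z\in\LL^{p+\delta}$ with $\delta>0$, then for all $N\geq1$,
\[
\|Z-\hat Z^N\|_p\leq\frac{3p\sqrt k}{\delta\,N^{1/k}}\;
\esp\big[(1+|Z|)^{p+\delta}\big]^{1/p}.
\]
\end{theorem}

AGS quote this result from Graf and Luschgy (2000). It is usually obtained from a
random grid with Pareto distribution, see for instance Pag\`es and Wilbertz
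(2010, Section~4). For completeness, Appendix~A.1 proves it with the quantiles of
that distribution, following the companding idea of Bennett (1948). We claim no
novelty for this step.

\subsection{Forecasting from an approximate covariate}

Let $Y=\tilde f(U,\epsilon)$, where $\tilde f$ is real and measurable and the
random vector $U$ of $\R^k$ is independent of $\epsilon$. We assume:
\[
\begin{array}{ll}
(\mathcal A_1) & U,Y\in\LL^p,\\
(\mathcal A_2) & \|\tilde f(u,\epsilon)-\tilde f(v,\epsilon)\|_p
\leq[\tilde f]_{Lip}|u-v|\quad\text{for all }u,v\in\R^k.
\end{array}
\]
The next bound measures the effect of replacing $(U,Y)$ by another pair $(V,Z)$.

\begin{theorem}\label{th-cond}
Assume $(\mathcal A_{1\to2})$. Let $V,Z\in\LL^p$ take their values in $\R^k$ and
$\R$ respectively, with $(U,V)$ independent of $\epsilon$. If $\phi:\R\to\R$ has
Lipschitz constant $[\phi]_{Lip}$, then
\[
\big\|\esp[\phi(Y)|U]-\esp[\phi(Z)|V]\big\|_p
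\leq[\phi]_{Lip}\Big(2[\tilde f]_{Lip}\|U-V\|_p+\|Y-Z\|_p\Big).
\]
\end{theorem}

See Appendix~A.2 for the proof. The choice $V=\hat U^N$, $Z=\hat Y^N$, together
with Theorem~\ref{th-pierce}, gives Theorem~2 of AGS. What matters in Section~4
is that $V$ need not be a function of $U$.

\section{Estimation of the direction of $\beta$}

We return to model (\ref{model}). Fix a finite grid $\gamma$ of $\R$, let
$\hat Y$ be the projection of $Y$ on $\gamma$, and put $\mu=\esp[X]$. Values of
$\hat Y$ of probability zero are discarded. The assumptions are those of AGS:
\[
\begin{array}{ll}
(\mathcal A_5) & \esp[\beta'(X-\mu)|\hat Y=\hat y]\neq0
\text{ for some }\hat y\in\gamma,\\
(\mathcal A_6) & \text{the law of $X$ is elliptically symmetric},\\
(\mathcal A_7) & X\in\LL^p\cap\LL^q,\text{ where }1/p+1/q=1,\\
(\mathcal A_8) & \text{every hyperplane is a null set for the law of $X$},\\
(\mathcal A_9) & X\in\LL^{p+\delta}\text{ for some }\delta>0.
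\end{array}
\]
The matrix $\Sigma$ exists by $(\mathcal A_7)$, since $\max(p,q)\geq2$. Its
smallest eigenvalue $\lambda$ is positive by $(\mathcal A_8)$. Assumption
$(\mathcal A_6)$ then means that the law of $\Sigma^{-1/2}(X-\mu)$ is invariant
under orthogonal maps. By $(\mathcal A_5)$ we have $\beta\neq0$, and we set
\[
\alpha=\min_{\hat y}\prob(\hat Y=\hat y),\qquad
\xi=\frac{\esp[\beta'(X-\mu)|\hat Y]}{\beta'\Sigma\beta},\qquad
K=\frac{2}{\lambda\sqrt\alpha\,\|\xi\|_2}.
\]
The constant $K$ is finite, again by $(\mathcal A_5)$.

For each $N$, let $\tilde\beta_N$ be any principal eigenvector of
$\Sigma^{-1}\hat\Gamma_N$. The largest eigenvalue is allowed to be multiple. We
first state the convergence of the direction.

\begin{theorem}\label{th-cos}
Under $(\mathcal A_{5\to8})$,
\[
\cos^2(\tilde\beta_N,\beta)
=\frac{(\tilde\beta_N'\beta)^2}{|\tilde\beta_N|^2\,|\beta|^2}\longrightarrow1
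\quad\text{as }N\to\infty.
\]
\end{theorem}

Appendix~A.4 derives it from the following quantitative statement.

\begin{theorem}\label{th-beta}
Under $(\mathcal A_{5\to8})$, the vectors
$\displaystyle\beta_N=
\frac{\tilde\beta_N'\Sigma\beta}{\tilde\beta_N'\Sigma\tilde\beta_N}\,\tilde\beta_N$
satisfy, for all $N\geq1$,
\begin{equation}\label{bound}
|\beta_N-\beta|\leq K\|X-\hat X^N\|_1\leq K\|X-\hat X^N\|_p.
\end{equation}
They converge to $\beta$, and they are principal eigenvectors of
$\Sigma^{-1}\hat\Gamma_N$ for all large $N$. If $(\mathcal A_9)$ also holds, then
$|\beta_N-\beta|=\mathcal O(N^{-1/d})$.
\end{theorem}

See Appendix~A.3 for the proof. AGS write the constant as
$2d\,\|\Sigma^{-1}\|_\infty\|X\|_q/C_1$ with an unspecified $C_1>0$. Their
inequality is therefore (\ref{bound}) with
$C_1=2d\,\|\Sigma^{-1}\|_\infty\|X\|_q/K$.

\section{Forecasting in the single index model}

We now let $(\beta_N)$ be any deterministic sequence such that, for some
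constants $\Delta_0$ and $C_0$,
\begin{equation}\label{close}
|\beta_N-\beta|\leq\Delta_0\|X-\hat X^N\|_p\quad\text{for all }N\geq C_0.
\end{equation}
Theorem~\ref{th-beta} supplies principal eigenvectors with this property. The
remaining assumptions of AGS concern the link and the response:
\[
\begin{array}{ll}
(\mathcal A_{10}) & \|f(u,\epsilon)-f(v,\epsilon)\|_p\leq[f]_{Lip}|u-v|
\quad\text{for all }u,v\in\R,\\
(\mathcal A_{11}) & Y\in\LL^{p+\delta},\\
(\mathcal A_{12}) & \text{the law of $Y$ has no atom}.
\end{array}
\]
Let $\widehat{\beta_N'X}^m$ and $\hat Y^m$ be optimal $m$-point quantizations of
$\beta_N'X$ and $Y$. The forecast is the conditional law of the second given the
first. Here is the main theorem.

\begin{theorem}\label{th-forecast}
Under $(\mathcal A_{5\to12})$, there are constants $A$ and $B$ such that, for
every Lipschitz function $\phi$, every $N\geq C_0$ and every $m\geq1$,
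\[
\Big\|\esp\big[\phi(Y)\big|\beta'X\big]
-\esp\Big[\phi(\hat Y^m)\Big|\widehat{\beta_N'X}^m\Big]\Big\|_p
\leq[\phi]_{Lip}\Big(\frac{A}{N^{1/d}}+\frac Bm\Big).
\]
\end{theorem}

See Appendix~A.5 for the proof. AGS bound the $\LL^1$-norm of this error, for
large $N$ and $m$, by $A_1N^{-1/d}+A_2g_N/m+A_3/m$, where $(g_N)$ has a positive
limit. Since $\|\cdot\|_1\leq\|\cdot\|_p$, their statement follows with $g_N=1$,
$A_1=A[\phi]_{Lip}$ and $A_2=A_3=B[\phi]_{Lip}/2$.

\section{Concluding remarks}

We have obtained the convergence theorems of AGS without comparing $\hat\Gamma_N$
with $\hat\Gamma$, without estimating their eigenvalues, and without an auxiliary
response. The method itself is unchanged, and we refer to AGS for simulations.

The shorter argument also avoids two steps of the original one which need more
than the stated assumptions. First, the matrix estimate in Appendix~A.2 of AGS
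uses the stationarity identity $\esp[X|\hat X^N]=\hat X^N$. This holds for $p=2$
but not in general: for $p=1$ on the real line, optimal points are medians of
their cells rather than means. Second, step~(ii) in their Appendix~A.4 applies
$(\mathcal A_{10})$ in $\LL^{p+\delta}$, whereas it is assumed in $\LL^p$. The
proof below covers every $p\geq1$ under the assumptions as stated.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{th-pierce}}

Fix $\delta>0$ and put $a=p/\delta$. Let $n\geq1$ be the largest integer with
$(2n-1)^k\leq N$, so that $N^{1/k}<2n+1\leq3n$. The set
\[
G=\big\{\pm\big((j/n)^{-a}-1\big):1\leq j\leq n\big\}
\]
has $2n-1$ points, hence $G^k$ is an $N$-grid. Given $x\in\R$, write
$|x|=t^{-a}-1$ with $0<t\leq1$, and round $t$ up to a multiple of $1/n$. By the
mean value theorem, $x$ is within
$\frac an\,t^{-a-1}=\frac an(1+|x|)^{1+\delta/p}$ of $G$. So the distance from
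$z\in\R^k$ to $G^k$ is at most
\[
3a\sqrt k\,N^{-1/k}(1+|z|)^{1+\delta/p}.
\]
An optimal grid does at least as well as $G^k$ in $\LL^p$, which gives the
inequality. The distance from $z$ to $G^k$ is also at most $|z|$, because
$0\in G^k$. Dominated convergence thus gives the limit for every $Z\in\LL^p$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{th-cond}}

By Fubini's theorem $\tilde f(u,\epsilon)$ is integrable for some $u$, hence for
all $u$ by $(\mathcal A_2)$. The function $F(u)=\esp[\phi(\tilde f(u,\epsilon))]$
is Lipschitz with constant $[\phi]_{Lip}[\tilde f]_{Lip}$, and independence gives
$\esp[\phi(Y)|U,V]=F(U)$. With $\Delta=F(U)-F(V)$, it follows that
\[
\esp[\phi(Y)|U]-\esp[\phi(Z)|V]
=\Delta-\esp[\Delta|V]+\esp[\phi(Y)-\phi(Z)|V].
\]
Conditioning does not increase $\LL^p$-norms, so the right side has norm at most
$2\|\Delta\|_p+\|\phi(Y)-\phi(Z)\|_p$. The Lipschitz bounds for $F$ and $\phi$
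finish the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th-beta}}

Equip $\R^d$ with the inner product $\langle u,v\rangle=u'\Sigma v$, and write
$|\cdot|_\Sigma$ and $\dist$ for its norm and distance. For this inner product,
$\beta_N$ is the orthogonal projection of $\beta$ on the line
$L_N=\R\tilde\beta_N$. Define
\[
W=\Sigma^{-1}\big(\esp[X|\hat Y]-\esp[X]\big),\qquad
W_N=\Sigma^{-1}\big(\esp[\hat X^N|\hat Y]-\esp[\hat X^N]\big),
\]
and let $\eta=\esp\big[|W-W_N|_\Sigma^2\big]^{1/2}$. We begin with the basic
identity of SIR (Duan and Li, 1991), which follows from a standard symmetry
argument.

\begin{lemma}\label{lem-sir}
We have $W=\xi\beta$.
\end{lemma}

\begin{proof}
By $(\mathcal A_6)$, the law of $T=\Sigma^{-1}(X-\mu)$ is invariant under the
linear isometries of $|\cdot|_\Sigma$. Let $R$ be the isometry which fixes
$\beta$ and changes the sign of the vectors orthogonal to $\beta$. Replacing $T$
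by $RT$ leaves $\beta'X=\beta'\mu+\langle\beta,T\rangle$ unchanged. As $\epsilon$
is independent of $T$, the pairs $(RT,Y)$ and $(T,Y)$ have the same law. Hence
$W=\esp[T|\hat Y]$ satisfies $RW=W$. It is therefore a multiple of $\beta$, with
coefficient $\langle\beta,W\rangle/\langle\beta,\beta\rangle=\xi$.
\end{proof}

For $|v|_\Sigma=1$, Pythagoras' theorem gives
\[
\esp\big[\dist(W_N,\R v)^2\big]
=\esp\big[|W_N|_\Sigma^2\big]-\esp\big[\langle v,W_N\rangle^2\big]
=\esp\big[|W_N|_\Sigma^2\big]-\langle v,\Sigma^{-1}\hat\Gamma_Nv\rangle.
\]
The matrix $\Sigma^{-1}\hat\Gamma_N$ is self-adjoint for
$\langle\cdot,\cdot\rangle$, so its principal eigenvectors minimize this
expression. In other words, $L_N$ is a line of best fit for $W_N$ among the lines
through the origin. Comparing it with $\R\beta$, which contains $W=\xi\beta$, we
get
\begin{equation}\label{key}
\begin{aligned}
\|\xi\|_2\,|\beta_N-\beta|_\Sigma=\|\dist(W,L_N)\|_2
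&\leq\eta+\|\dist(W_N,L_N)\|_2\\
&\leq\eta+\|\dist(W_N,\R\beta)\|_2\leq2\eta.
\end{aligned}
\end{equation}

It remains to bound $\eta$. Let $D=X-\hat X^N$. Since
$\lambda|\Sigma^{-1}x|_\Sigma^2\leq|x|^2$ and centering does not increase second
moments,
\[
\lambda\eta^2\leq\big\|\esp[D|\hat Y]\big\|_2^2
=\sum_{\hat y}
\frac{\big|\esp[D\mathbf 1_{\{\hat Y=\hat y\}}]\big|^2}{\prob(\hat Y=\hat y)}
\leq\frac{\|D\|_1^2}{\alpha}.
\]
With (\ref{key}) and $\sqrt\lambda\,|x|\leq|x|_\Sigma$, this proves
(\ref{bound}). Theorem~\ref{th-pierce} now gives the convergence and its rate. In
particular, for large $N$ the vector $\beta_N\in L_N$ is nonzero, and so it is a
principal eigenvector. \hfill$\Box$

\subsection{Proof of Theorem \ref{th-cos}}

The squared Euclidean distance from $\beta$ to $L_N$ equals
$|\beta|^2\big(1-\cos^2(\tilde\beta_N,\beta)\big)$. It is at most
$|\beta_N-\beta|^2$, which tends to $0$. \hfill$\Box$

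\subsection{Proof of Theorem \ref{th-forecast}}

Both $U=\beta'X$ and $V=\widehat{\beta_N'X}^m$ are functions of $X$, so
Theorem~\ref{th-cond} applies to them with $Z=\hat Y^m$. Inserting $\beta_N'X$
between $U$ and $V$, we bound the forecast error by
\[
[\phi]_{Lip}\Big(2[f]_{Lip}\|X\|_p\,|\beta_N-\beta|
+2[f]_{Lip}\big\|\beta_N'X-\widehat{\beta_N'X}^m\big\|_p
+\|Y-\hat Y^m\|_p\Big).
\]
By (\ref{close}) and Theorem~\ref{th-pierce} with $k=d$, there is a constant $c$
such that $|\beta_N-\beta|\leq cN^{-1/d}$ for $N\geq C_0$. This handles the first
term, and it shows that $|\beta_N'X|\leq(|\beta|+c)|X|$. As $X$ and $Y$ belong to
$\LL^{p+\delta}$, Theorem~\ref{th-pierce} with $k=1$ bounds the sum of the other
two terms by $B/m$, with $B$ independent of $N$ and $m$. \hfill$\Box$

\end{document}
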